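# Regret Testing with Bounded Recall: How Much of the Past Is Needed to Learn Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning rule has *recall* $R$ if the player's mixed action is a fixed function of what he saw in the last $R$ periods, so that he has neither a clock nor an internal state. We construct such a rule, using only the player's own actions and payoffs, under which behavior is eventually an $\epsilon$-equilibrium with probability at least $1-\epsilon$ in every finite game of given size, with any number of players. Its recall is of order $\epsilon^{-1}\log(1/\epsilon)$. This order is the least possible, even for players who know their own payoff functions and observe one another's actions.

## 1 Payoff-based rules with bounded recall

This paper determines how much of the past players must remember in order to learn equilibrium from their own payoffs. Foster and Young (2004, 2006) call a rule *radically uncoupled* if it uses neither the actions nor the payoffs of other players. Their main theorem says that under one such rule, regret testing, behavior in a finite two-person game is eventually an $\epsilon$-equilibrium with probability at least $1-\epsilon$.

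A regret tester relies on two things besides his recent experience. One is his current mixed strategy, which he may have adopted arbitrarily long ago. The other is a clock that tells him when a test ends. We show that both can be dispensed with, for any number of players, and we find the order of the shortest recall that suffices.

Earlier results are best compared along three lines: i) what a player observes; ii) what he retains; and iii) whether it is behavior or only the empirical frequency of play that approaches equilibrium.

Consider first the rules that retain an internal state. Germano and Lugosi (2007) modify and anneal regret testing to obtain almost sure convergence to equilibrium in generic $n$-person games, and a variant reaches $\epsilon$-equilibrium in all games. Babichenko (2012) obtains almost sure convergence of play to $\epsilon$-equilibrium with radically uncoupled rules of finite memory. Young (2009) and Pradelski and Young (2012) find pure equilibria by means of stored benchmarks and moods. Foster and Hart (2018) use calibrated forecasts of observed actions. They note that their dynamic acquires finite recall if one adds an artificial player whose action is the forecast.

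For rules without an internal state, the closest work is that of Hart and Mas-Colell (2006). Their players observe all actions and know their own payoff functions. Bounded recall then suffices to find pure equilibria when these exist, and to bring *empirical frequencies* close to a mixed equilibrium. It does not suffice for almost sure convergence of *behavior* to $\epsilon$-equilibrium. Jaggard, Lutz, Schapira and Wright (2014) determine the least recall that randomized rules need for pure equilibria, and list the corresponding question for mixed equilibria as a direction for further work. Lehrer and Solan (2009) and Schneider and Vodrahalli (2024) obtain low regret with bounded recall, but low regret does not imply Nash behavior.

Our aim is to locate the boundary between the positive result of Foster and Young and the negative result of Hart and Mas-Colell. Suppose that behavior may fail to be an $\epsilon$-equilibrium with probability $\delta\le\epsilon$. For games of bounded size, the least recall $R^*$ that achieves this satisfies

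$$c\,\frac{1+|\ln(\delta/\epsilon^2)|}{\delta+\epsilon^2}\;\le\;R^*\;\le\;C\,\frac{\ln(1/\delta)}{\delta+\epsilon^2}\tag{1}$$

when $\epsilon$ is small. The upper bound uses only Foster and Young's information, while the lower bound allows Hart and Mas-Colell's. At Foster and Young's standard, $\delta=\epsilon$, both sides have order $\epsilon^{-1}\ln(1/\epsilon)$. This is less than the roughly $\epsilon^{-2}$ observations needed to estimate a single expected payoff to within $\epsilon$.

## 2 Regret testing with notes

Fix $n,m\ge2$. Let $\mathcal G(n,m)$ be the class of games with at most $n$ players, each having between $2$ and $m$ actions, and with payoffs in $[0,1]$. Each player labels his actions $0,1,\dots$. Player $i$'s *regret* at a mixed profile $y$ is

$$r_i(y)=\max_a u_i(a,y_{-i})-u_i(y),$$

and $y$ is an *$\epsilon$-equilibrium* if every regret is at most $\epsilon$.

A player's *window* is the list of his last $R$ actions and payoffs. A *radically uncoupled rule with recall $R$* is a map from windows to mixed actions, the same in every period. Initial windows are arbitrary. Players randomize independently, and the *behavior* in a period is the profile of mixed actions that they use.

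We first describe our procedure as though the player had a private memory. Section 3.2 shows that he does not need one. There are positive integer parameters $h,M,b,J,K,L,S$ and a number $\eta\in(0,1)$. Put $\gamma=\epsilon/M$ and $\theta=2^{-b}$.

Following Foster and Young, we picture a mixed action as a hat containing $h$ slips. Here a *hat* is a mixed action $x$ whose coordinates are *positive* multiples of $1/h$. It is *firm* if $hx(0)$ is even and *provisional* otherwise. To *draw* is to play according to one's hat.

From time to time the player writes himself a *note* with his own actions. This is a string

$$0^K\,1^K\;c_1\,1\;c_2\,1\,\cdots\,c_N\,1,\qquad c_j\in\{0,1\},$$

of length $B=2K+2N$. We call $0^K1^K$ its *heading*. The first bits $c_j$ give a fixed-length binary code for a record $(x,d,V)$. Here $x$ is a hat, $d\in\{0,\dots,S\}$, and $V(a)\in\{0,\dots,h^2S\}$ for each action $a$. The code is padded so that $B$ is the same for all players.

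The remaining bits are fair coins, which the player tosses by mixing equally between $0$ (tails) and $1$ (heads). There are $J$ *nominating coins*, then $bM$ *test coins*, then one *last coin*. The nominating coins select a hat through a fixed map from $\{0,1\}^J$ onto the set of hats.

We assume throughout that

$$h\ge \frac{2n(m+1)}{\gamma},\qquad 2^J\ge h^m,\qquad K\ge2,\qquad L\ge hB,\qquad \eta\ge e^{-B}.\tag{2}$$

Let $\ell_x$ be the least positive integer with $x(0)^{\ell_x}\le\eta$. Since $1/h\le x(0)\le1-1/h$,

$$\ell_x\le L,\qquad \eta/h\le x(0)^{\ell_x}\le\eta.\tag{3}$$

A string of $L$ actions is *typical for $x$* if the frequency of each action $a$ differs from $x(a)$ by less than $1/(2h)$, and its last $\ell_x$ entries are not all $0$. No string is typical for two different hats.

**Step 1 (review).** A review of the hat $x$ consists of $S+1$ notes, numbered $d=0,\dots,S$, separated by $S$ *days* of $L$ draws each. Initially $V=0$. After each day the player adds to $V(a)$ the integer

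$$\Big\lfloor \frac hL\sum_{t\text{ in the day}}\frac{\mathbf 1\{a_t=a\}\,u_t}{x(a)}\Big\rfloor,$$

where $a_t$ and $u_t$ are his action and payoff. Note $d$ records $(x,d,V)$. A review lasts $D=(S+1)B+SL$ periods. By *the coins of a review* we mean those of note $S$. Coins in the other notes are ignored.

**Step 2 (test).** From the final record he computes

$$\hat u(a)=\frac{V(a)}{hS},\qquad \hat r=\max_a\hat u(a)-\sum_ax(a)\hat u(a),\qquad \hat\sigma=\Big\lceil\frac{(\epsilon-\hat r)^+}{\gamma}\Big\rceil\le M.$$

When he tosses the last coin of the review, he adopts the nominated hat if both of the following hold:

- the last coin is heads;
- either $x$ is provisional, or the first $b\hat\sigma$ test coins are all heads.

Otherwise he keeps $x$.

**Step 3 (rest).** After the review he draws from the hat that he now holds. At the end of each period, starting with the $L$th of the rest, he checks whether his last $L$ actions are typical for that hat. The first failure is an *alarm*, and a new review begins in the next period.

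**Step 4 (accidents).** An *accident* occurs when his last $2K$ actions, all drawn in the current day or rest, happen to spell the heading. He then abandons that day or rest and treats these actions as the heading of note $0$ of a new review of the same hat. This step overrides Steps 1 and 3.

The procedure starts at the beginning of a rest with some fixed hat. A note that is not caused by an accident is *deliberate*. Every deliberate note is immediately preceded by at least $L$ draws.

Several ingredients are borrowed. Hats, estimated regret and random replacement are Foster and Young's. Occasional replacement after a satisfactory test appears in Germano and Lugosi (2007). Provisional hats resemble the discontent mood of Young (2009), and switching probabilities that are exponential in payoffs appear in Pradelski and Young (2012). Using patterns of play as markers is a familiar device under bounded recall; see Hart and Mas-Colell (2006) and Lehrer and Solan (2009). The procedure is meant to establish what a short recall permits, and we do not offer it as a description of how people learn.

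## 3 The main result

**Theorem 1** *For all $n,m\ge2$ there is a constant $C$, bounded by a polynomial in $m$ and $2^n$, with the following property. Given $0<\delta\le\epsilon\le1/2$, there is a radically uncoupled rule with recall*

$$R\le C\,\frac{\ln(1/\delta)}{\delta+\epsilon^2}$$

*such that, when all players use it in any game in $\mathcal G(n,m)$, from any initial windows:*

1. *in every sufficiently late period, behavior is an $\epsilon$-equilibrium with probability at least $1-\delta$;*
2. *in every interval of at least $\delta^{-C}$ periods, the expected fraction of periods in which behavior is an $\epsilon$-equilibrium is at least $1-\delta$.*

**Corollary 1** *Almost surely, the long-run fraction of periods in which behavior is an $\epsilon$-equilibrium exists and is at least $1-\delta$.*

The parameters are given in Section 3.4. We begin with some remarks and an outline of the argument.

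**Remark 1**

For $n=2$ and $\delta=\epsilon$, part 1 is the conclusion of Foster and Young's theorem. It is obtained here from a more elaborate rule that retains much less. Under their 2004 parameter bounds, a single test takes a number of periods of order at least $\epsilon^{-13}$. Our player's entire recall is $O(\epsilon^{-1}\ln(1/\epsilon))$.

**Remark 2**

The rule depends only on $n,m,\epsilon,\delta$ and the player's own action set. No payoff configurations are excluded, and the waiting time in part 2 is uniform over games. The players use common parameters, but their reviews need not be synchronized.

**Remark 3**

We do not claim almost sure convergence, which Hart and Mas-Colell's theorem rules out for this class of rules. Section 4 shows how close to it one can come.

### 3.1 Proof sketch

During a review, the player's latest note tells him everything he needs. During a long rest, he recovers his hat by rounding the frequencies of his recent actions, and the alarm makes him write it down before this becomes impossible. Thus he never forgets.

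Notes are departures from equilibrium, so they must be rare. A note has length of order $\ln(1/\delta)$. If $L$ is of order $B/\delta$, the player can afford one every $L$ periods. If $L$ is of order $B/\epsilon^2$, frequencies identify the hat so reliably that he hardly ever writes. These two cases explain the denominator $\delta+\epsilon^2$.

It remains to show that the hats are usually in equilibrium. The players with provisional hats can move to firm hats that nearly form an equilibrium among themselves, the other hats being fixed. If the resulting profile is very stable, the starting profile must be rare. Otherwise some other player has an appreciable chance of rejecting there. He has a comparable chance at a neighboring profile in which the movers' hats are still provisional, and so the set of provisional hats can grow.

The idea of enlarging the set of movers and solving the game among them is due to Yongacoglu, Arslan, Pavel and Yüksel (2024), who use it to construct paths to exact equilibrium. We need to compare probabilities, and to do so while other players' notes disturb the tests. This is the purpose of the graded test in Step 2: an error of $\gamma$ in estimated regret changes the probability of rejection by a factor of at most $1/\theta$.

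### 3.2 Recovering the state from the window

The *state* of the procedure consists of the hat together with the following data:

- within a note, the record and the symbols written so far;
- within a day, $d$, $V$ and the day's observations so far;
- within a rest, the last $L$ actions of that rest, or all of them if there are fewer.

The state determines the mixed action. Because coins are themselves actions, the next state is a *deterministic* function of the present state, action and payoff.

A *run* is a finite sequence of actions and payoffs, beginning at the start of the procedure, in which every action has positive probability. Its payoffs may be any numbers in $[0,1]$.

**Lemma 1** *Let $R=L+2B$. There is a radically uncoupled rule with recall $R$ such that, whatever the initial window and the subsequent payoffs, from period $R+1$ onward the player follows the procedure, continuing from the final state of some run.*

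**Proof:** We first check that every occurrence of $0^K1^K$ in a run is the heading of a note. It cannot begin at a later position of a note, since a $1$ would appear among its first $K$ symbols. If it began before a note and overlapped it, the note's initial $0$ would lie among its zeros. Its first $1$ would then fall among the note's first $K$ symbols, which is impossible. Finally, an occurrence within a day or rest becomes a heading by Step 4.

Next we show that the last $R$ observations of a run determine its final state. If they contain a complete note, that note can be recognized, and it determines the state at its end. The remaining observations then determine the final state.

If they contain no complete note, positions $B,\dots,B+L$ of the window lie outside all notes. These $L+1$ consecutive draws must belong to a rest. The first $L$ of them caused no alarm, so they are typical for the hat and identify it. This gives the state after position $B+L-1$, and hence the final state.

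Call a window *regular* if it consists of the last $R$ observations of some run. At a regular window, let the rule prescribe the mixed action of the state just identified. The next window is then regular, and the state is updated as in the procedure.

At any other window, take the longest suffix that is itself a run, possibly the empty one, and let the rule act as the procedure would after that run. The length of the longest such suffix then increases by at least one. Hence the window is regular after at most $R$ periods. $\square$

### 3.3 Estimated regret and changes of hat

Fix a game in $\mathcal G(n,m)$. For $t\ge R$, let $X_t$ be the profile of hats at the end of period $t$. Note that $R\le D$. Define the *slack* of player $i$ at $y$, and the least slack, by

$$\sigma_i(y)=\frac{(\epsilon-r_i(y))^+}{\gamma}\in[0,M],\qquad \sigma(y)=\min_i\sigma_i(y).$$

**Lemma 2** *Let $y$ be a profile of hats and $U$ a nonempty set of players. There are profiles of hats $e,e'$ that agree with $y$ outside $U$ and satisfy the following. For $i\in U$, the hat $e_i$ is firm, the hat $e_i'$ is provisional, and $\sigma_i(e)\ge M-1$. For every player $j$, $|\sigma_j(e)-\sigma_j(e')|\le1$.*

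**Proof:** Let $(p_i)_{i\in U}$ be a Nash equilibrium of the game among $U$ when the others are held at $y$. For $i\in U$, give each action $a$ a total of $\lfloor(h-m-1)p_i(a)\rfloor+1$ slips. At least one of the $h$ slips is left over. Give all the leftover slips to action $0$, or else give one to action $1$ and the rest to action $0$.

One of these two hats is firm and the other is provisional. Both are at least $(1-(m+1)/h)p_i$ in every coordinate, and they differ by one slip. So they lie within total variation distance $(m+1)/h$ of $p_i$ and of each other. Moving every player by at most this distance changes each regret by at most $2n(m+1)/h\le\gamma$. $\square$

We shall use the inequality of Hoeffding (1963) and Azuma (1967). If $Z$ is a sum of $s$ martingale differences, each confined, given the past, to an interval of length $w$, then $P(|Z|\ge z)\le2\exp(-2z^2/(sw^2))$. Let $\zeta$ and $\rho$ be positive numbers with

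$$\zeta\ge7nD\big(4^{-K}+2me^{-2S/h^3}\big),\qquad \rho\le\big(2^{-J-6}\eta/h\big)^n.\tag{4}$$

**Lemma 3** *For each $t\ge4D$ there is an event $\mathcal M_t$, of probability at most $\zeta$, outside of which the following hold.*

1. *No player has an accident in $(t-2D,\,t+5D]$.*
2. *If player $i$ tosses the last coin of a review in $(t,\,t+5D]$, and the hats were $y$ throughout the days of that review, then*
$$\sigma_i(y)-1\le\hat\sigma\le\lceil\sigma_i(y)\rceil+1.$$

**Proof:** Conditioning on the history $2K$ periods earlier shows that a given player has an accident in a given period with probability at most $\max_x(x(0)x(1))^K\le4^{-K}$.

Let $\beta_v$ be the behavior in period $v$. For a review by player $i$ with hat $x$, put

$$Z_a=\sum_v\Big(\frac{\mathbf 1\{a_v=a\}\,u_v}{x(a)}-u_i(a,\beta_{v,-i})\Big).$$

The sum runs over the periods of its days, and stops if the review is abandoned. There are at most $SL$ terms, and they are martingale differences with conditional range at most $h$. Call the review *unlucky* if $|Z_a|\ge SL/h$ for some $a$. Given the history at the end of its note $0$, this has probability at most $2me^{-2SL/h^4}\le2me^{-2S/h^3}$.

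Let $\mathcal M_t$ be the event that, during $(t-2D,t+5D]$, some player has an accident or finishes note $0$ of an unlucky review. By (4), $P(\mathcal M_t)\le\zeta$.

Outside $\mathcal M_t$, consider a review as in part 2. During any one of its days, another player $j$ draws from $y_j$ except when writing a deliberate note. At most one such note meets the day, since each is preceded by $L$ draws. So $\beta_{v,-i}\ne y_{-i}$ in at most a fraction $(n-1)B/L\le(n-1)/h$ of the sampled periods. Rounding in Step 1 contributes an error of at most $1/h$, and so does $Z_a/(SL)$. Therefore

$$|\hat u(a)-u_i(a,y_{-i})|\le(n+1)/h\quad\text{for all }a.$$

It follows that $|\hat r-r_i(y)|\le2(n+1)/h\le\gamma$, which gives part 2. $\square$

**Lemma 4** *Let $t\ge4D$, and let $y,z$ be profiles of hats.*

1. *If $z$ differs from $y$ only where $y$ is provisional, then*
$$P\big(X_t=y,\ X_v=z\text{ for all }v\in[t+3D,t+5D]\big)\ge\rho P(X_t=y)-\zeta.$$
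2. *If $y_j$ is firm and $z$ differs from $y$ exactly in coordinate $j$, then*
$$P\big(X_v=z\text{ for some }v\in(t,t+3D]\big)\ge\rho\,\theta^{\sigma_j(y)+2}P(X_t=y)-\zeta.$$
3. *If every hat in $y$ is firm, then*
$$P\big(X_{t-D}=\dots=X_t=y\ne X_{t+1}\big)\le n\theta^{\sigma(y)-1}+\zeta.$$

**Proof:** Condition on a history through period $t$ with $X_t=y$. Generate each player's later draws from independent uniform variables $\omega_v$, one per period, so that a draw from $x$ gives action $0$ when $\omega_v<x(0)$. Use separate independent coins for his successive reviews.

Let $t_i\le t+D$ be the period in which player $i$'s current review is due to end. A review counts as current if its alarm has just occurred. If there is no current review, let $t_i=t$. These dates are determined by the history.

Call $i$ a *mover* if $z_i\ne y_i$, and impose the following conditions.

- For every player, the last coin of his current review, if still to be tossed, is tails.
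- For a nonmover, the last coins of the next five reviews are tails.
- For a mover, $\omega_v<y_i(0)$ in the last $\ell_{y_i}$ periods of $(t_i,t_i+L]$. His next review nominates $z_i$ and has last coin heads. The four reviews after it have last coin tails.

By (3) and (4), these conditions hold together with conditional probability at least $\rho$.

Suppose that they hold and that $\mathcal M_t$ does not occur. Each mover has an alarm by period $t_i+L$, and completes the ensuing review by $t+2D+L\le t+3D$. If his hat is provisional, he adopts $z_i$. No player can reach the last coin of a sixth new review by $t+5D$, so there are no other changes. Averaging over histories and subtracting $P(\mathcal M_t)$ proves part 1.

For part 2, let $j$ be the only mover. Require in addition that the first $b\min\{M,\lceil\sigma_j(y)\rceil+1\}$ test coins of his next review are heads. This multiplies the probability by at least $\theta^{\sigma_j(y)+2}$. The hats are $y$ throughout the days of that review, so by Lemma 3 he adopts $z_j$.

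For part 3, the event requires some player to reject a firm hat in period $t+1$, after a review during whose days the hats were $y$. Outside $\mathcal M_t$, he has $\hat\sigma\ge\sigma(y)-1$. So his first $b\lceil(\sigma(y)-1)^+\rceil$ test coins were heads. The periods in which those coins were tossed are determined by $t$, and hence this has probability at most $\theta^{\sigma(y)-1}$ for each player. $\square$

### 3.4 Choosing the parameters

In this section $O(\cdot)$ hides factors polynomial in $m$ and $2^n$. Suppose that $\delta=2^{-\lambda}\le\epsilon$ for an integer $\lambda$. Set

$$M=2^{n+3},\quad h=\lceil2n(m+1)M/\epsilon\rceil,\quad S=\delta^{-4},\quad \eta=\delta^8,\tag{5}$$

$$b=9nm\lambda,\quad J=2m\lambda,\quad K=2bM.\tag{6}$$

These choices fix the length of a note, $B=O(\lambda)$. Now set

$$L=B\min\{h^2,\ h+4n/\delta\}.\tag{7}$$

Since $h=O(1/\epsilon)$ and $\delta\le\epsilon$,

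$$R=L+2B=O\Big(\frac{\lambda}{\delta+\epsilon^2}\Big).\tag{8}$$

Moreover $D=O(\lambda\delta^{-5})$, $h^3/S=O(\delta)$ and $bM=O(\lambda)$. Hence there is $\epsilon_0\in(0,2^{-6}]$, with $1/\epsilon_0$ polynomial in $m$ and $2^n$, such that $\epsilon\le\epsilon_0$ implies

$$h\le\delta^{-2},\qquad 100nmD\le\delta^{-6},\qquad 2me^{-2S/h^3}\le\theta^{4M}.\tag{9}$$

Then (2) holds. Since $\theta=\delta^{9nm}$ and $4^{-K}=\theta^{4M}$, condition (4) holds with

$$\zeta=\theta^{3M},\qquad\rho=\delta^{n(2m+11)}.$$

Finally, $n(2m+11)+6\le9nm$, so

$$\theta\le\frac{\rho}{100nD}.\tag{10}$$

**Theorem 1 (restatement)** *Let $\delta=2^{-\lambda}\le\epsilon\le\epsilon_0$, and let the parameters be given by (5)–(7). The rule of Lemma 1 satisfies part 1 of Theorem 1. It satisfies part 2 for every interval of at least $2\theta^{-4M}$ periods.*

This implies the original statement. Replace $\epsilon$ by $\min\{\epsilon,\epsilon_0\}$, and $\delta$ by the largest power of $1/2$ not exceeding $\min\{\delta,\epsilon_0\}$. Each decreases by a factor of at most $2/\epsilon_0$, which affects only $C$.

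**Proof of Theorem 1.** Let $I\subset[4D,\infty)$ be an interval of $T\ge\theta^{-4M}$ periods. For a sequence of events $E_t$, write

$$\langle E_t\rangle=\frac1T\sum_{t\in I}P(E_t),\qquad \pi(y)=\langle X_t=y\rangle.$$

Shifting the index by $s$ changes such an average by at most $s/T$. By (10), $5nD/T\le\zeta$.

*Three inequalities.* Average the first two parts of Lemma 4 over $I$, using a union bound over $3D$ dates in the second. With (10), this gives

$$\pi(z)\ge\theta\,\pi(y)-2\zeta\tag{11}$$

if $z$ differs from $y$ only where $y$ is provisional, and

$$\pi(z)\ge\theta^{\sigma_j(y)+3}\pi(y)-2\zeta\tag{12}$$

if $y_j$ is firm and $z$ differs from $y$ exactly in coordinate $j$.

Now suppose that $y$ contains a provisional hat. Let $e$ be a profile of firm hats that differs from $y$ only where $y$ is provisional. A *spell* is a maximal interval of dates $t\ge R$ on which $X_t=e$. Call it *long* if it contains more than $D$ dates.

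On the event in part 1 of Lemma 4, with $z=e$, a long spell begins in $(t,t+3D]$. Beginnings and ends of long spells alternate, so their numbers in $I$ differ by at most one. Part 3 bounds the probability that a long spell ends at a given date. Therefore

$$\rho\,\pi(y)-\zeta\le3D\Big(n\theta^{\sigma(e)-1}+\zeta+\frac{3D+1}{T}\Big).$$

Since $\zeta\le\theta^{\sigma(e)-1}$, we get $\rho\,\pi(y)\le10nD\,\theta^{\sigma(e)-1}$. By (10),

$$\pi(y)\le\theta^{\sigma(e)-2}.\tag{13}$$

*Provisional hats are rare.* Let $\mu_k$ be the largest value of $\pi(y)$ among profiles with at least $k$ provisional hats, or $0$ if there are none. In particular $\mu_{n+1}=0$. We claim that

$$\theta^7\mu_k^2\le\mu_{k+1}+\theta^{2M},\qquad 1\le k\le n.\tag{14}$$

Take a profile $y$ whose set $U$ of provisional coordinates has at least $k$ members. Let $e,e'$ be given by Lemma 2, and let $j$ be a player with $\sigma_j(e)=\sigma(e)$.

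**Case 1.** $j\in U$.

Then $\sigma(e)\ge M-1$, and (13) gives $\theta^7\pi(y)^2\le\theta^{2M+1}$.

**Case 2.** $j\notin U$.

Obtain $z$ from $e'$ by giving $j$ any provisional hat. Then $z$ has at least $k+1$ provisional hats. Apply (11) from $y$ to $e'$, and (12) from $e'$ to $z$. Since $\sigma_j(e')\le\sigma(e)+1$,

$$\mu_{k+1}\ge\pi(z)\ge\theta^{\sigma(e)+5}\pi(y)-4\zeta\ge\theta^7\pi(y)^2-4\zeta,$$

where the last step uses (13). As $4\zeta\le\theta^{2M}$, this establishes (14).

Put $\nu_k=\theta^8\max\{\mu_k,\theta^{2M}\}$. Because $\theta\le1/2$, (14) gives $\nu_k^2\le\nu_{k+1}$. Also $\nu_{n+1}\le\theta^{2M}$. Hence

$$\nu_1\le\theta^{2M/2^n}=\theta^{16},\qquad\text{so that}\qquad\mu_1\le\theta^8.$$

*The hats are usually in equilibrium.* Let $y$ be a profile of firm hats that is not an $\epsilon$-equilibrium. Some player $j$ has $\sigma_j(y)=0$. Giving him a provisional hat and applying (12), we find

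$$\pi(y)\le\theta^{-3}(\mu_1+2\zeta)\le\theta^4.$$

There are at most $h^{mn}\le1/\theta$ profiles of hats. Therefore

$$\langle X_t\text{ is not an }\epsilon\text{-equilibrium}\rangle\le\theta^3\le\delta/4.\tag{15}$$

*Notes are rare.* Behavior in period $t+1$ equals $X_t$ if every player draws. Let $W_t$ be the event that someone does not. We show that $\langle W_t\rangle\le\delta/2$ for both possible values of $L$ in (7).

Suppose first that $L=B(h+4n/\delta)$. Outside $\mathcal M_t$, a player who does not draw in period $t+1$ is writing a deliberate note. His deliberate notes occupy at most $TB/L+2B$ of any $T$ consecutive periods. So

$$\langle W_t\rangle\le\frac{nB}{L}+\frac{2nB}{T}+\zeta\le\frac\delta4+2\zeta\le\frac\delta2.$$

Suppose instead that $L=Bh^2$. An alarm in a given period requires the last $L$ actions to be draws that are not typical for the hat. Condition on the history before these draws. By (3) and Hoeffding's inequality, the probability is at most $\eta+2me^{-B/2}$. This is at most $(2m+1)\delta^8$, since $B\ge16\lambda$. Outside $\mathcal M_t$, the event $W_t$ requires an alarm in $(t-D,t]$. So by (9),

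$$\langle W_t\rangle\le nD(2m+1)\delta^8+\zeta\le\delta/2.$$

Together with (15), this gives

$$\langle\text{behavior in period }t+1\text{ is not an }\epsilon\text{-equilibrium}\rangle\le3\delta/4.\tag{16}$$

The first $4D$ periods make up less than a fraction $\delta/4$ of any interval of length at least $2\theta^{-4M}$. Part 2 follows.

*From averages to single periods.* For $t\ge R$, the last $R$ action profiles determine all the windows, and these are regular. They form a finite, time-homogeneous Markov chain on the closed set of states at which all windows are regular. We claim that each recurrent class is aperiodic.

From any state consider the following continuation. Each player first completes a note, drawing zeros until the alarm if he is resting. From then on he draws a heading immediately after every note, and completes the resulting note $0$ with all coins tails. His hat then stays fixed and his record is always $(x,0,0)$. His actions therefore repeat with period $B$, whatever his payoffs.

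Form a second continuation in which, once all players have entered this cycle, each inserts a single draw of action $1$ between two notes. Since $2K+1<L$, no alarm or end of day intervenes. Every finite part of either continuation has positive probability, and the second is eventually the first delayed by one period. So some state is reached by two paths whose lengths differ by one. This proves the claim.

The distribution of the chain therefore converges. By (16), the limiting probability that behavior is not an $\epsilon$-equilibrium is at most $3\delta/4$, which proves part 1. $\square$

**Proof of Corollary 1.** Start the chain in any recurrent class. By (16), the stationary distribution of that class gives probability at most $3\delta/4$ to behavior that is not an $\epsilon$-equilibrium. From any start, the chain almost surely enters a recurrent class, and the ergodic theorem applies. $\square$

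## 4 The least recall

We now give the players more information. An *uncoupled rule with recall $R$* makes a player's mixed action a fixed function of his own payoff matrix and the last $R$ action profiles. This is the class studied by Hart and Mas-Colell (2006). It includes the radically uncoupled rules with recall $R$, and different players may use different rules.

**Theorem 2** *There is an absolute constant $c>0$ such that the following holds for $0<\delta\le\epsilon\le10^{-6}$. Let two players use uncoupled rules with recall $R$. Suppose that in every game in $\mathcal G(2,2)$, from some initial history, the expected long-run fraction of periods in which behavior is not an $\epsilon$-equilibrium is at most $\delta$. Then*

$$R\ge c\,\frac{1+|\ln(\delta/\epsilon^2)|}{\delta+\epsilon^2}.$$

Like Hart and Mas-Colell, we use games that player 1 cannot tell apart by his own payoffs, but in which he must behave differently. Recent play has to tell him which game he is in. We bound how much information it can carry.

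For $p\in[1/4,3/4]$, let $G_p$ be the game

| | $0$ | $1$ |
|---|---|---|
| $0$ | $1,\ 0$ | $0,\ p$ |
| $1$ | $0,\ 1-p$ | $1,\ 0$ |

in which player 1 chooses the row. Let $x$ and $y$ now denote the probabilities with which players 1 and 2 choose action $1$.

**Lemma 5** *If $\epsilon\le1/32$, every $\epsilon$-equilibrium of $G_p$ satisfies $|x-p|\le4\epsilon$ and $|y-1/2|\le4\epsilon$.*

**Proof:** The advantage of action $1$ over action $0$ is $2y-1$ for player 1 and $p-x$ for player 2. If $x>p+4\epsilon$, player 2's regret is $y(x-p)$, so $y<1/4$. Player 1's regret is then $x(1-2y)>1/8$, a contradiction. The case $x<p-4\epsilon$ is symmetric. Thus $|x-p|\le4\epsilon$ and $x\in[1/8,7/8]$. Player 1's regret is consequently at least $|2y-1|/8$, which gives the second bound. $\square$

Write $\mathrm{KL}$ for relative entropy. We use its chain rule and joint convexity, and three further standard facts. The relative entropy of Bernoulli$(s)$ from Bernoulli$(s')$ is at most $(s-s')^2/(s'(1-s'))$. For any event $E$,

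$$\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2,\tag{17}$$

$$P(E^c)+Q(E)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{18}$$

Inequality (17) is the usual step in Fano's inequality, and (18) is due to Bretagnolle and Huber (1979).

**Proof of Theorem 2.** In $G_p$, the last $R$ action profiles form a finite Markov chain. Its time-averaged distributions converge to a stationary distribution $P_p$, under which behavior fails to be an $\epsilon$-equilibrium with probability at most $\delta$.

Player 1's payoffs do not depend on $p$. His probability of choosing action $1$ is therefore the same function $f(w)$ of the state $w$ in all these games. Put

$$p_j=\tfrac12+9j\epsilon,\qquad E_j=\{w:|f(w)-p_j|\le4\epsilon\},\qquad j=0,1,\dots.$$

The sets $E_j$ are disjoint. By Lemma 5, $P_{p_j}(E_j)\ge1-\delta$ whenever $p_j\le3/4$. Observe also that, if the initial state has distribution $P_p$, so does the string of the next $R$ action profiles.

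**Case 1.** $\delta\ge\epsilon^2$.

Let $q=\lceil16\sqrt\delta/\epsilon\rceil\le17\sqrt\delta/\epsilon$. Then $p_j\le3/4$ for all $j<q$. Let $Q$ be the uniform distribution on strings of $R$ action profiles. Some $j<q$ has $Q(E_j)\le1/q$, and (17) gives

$$\mathrm{KL}(P_{p_j}\|Q)\ge\tfrac12\ln q-\ln2\ge\tfrac14\ln(16\delta/\epsilon^2).$$

When behavior is an $\epsilon$-equilibrium of $G_{p_j}$, both $x$ and $y$ are within $9q\epsilon$ of $1/2$. Its relative entropy from a pair of fair coins is then at most $648q^2\epsilon^2$. In any other period it is at most $\ln4$. Apply convexity over the initial state, and then the chain rule over the next $R$ periods. By stationarity,

$$\mathrm{KL}(P_{p_j}\|Q)\le R\,(648q^2\epsilon^2+\delta\ln4)\le2\cdot10^5\,R\delta.$$

Therefore

$$R\ge10^{-6}\,\frac{\ln(16\delta/\epsilon^2)}{\delta},\tag{19}$$

which proves the theorem in this case.

**Case 2.** $\delta<\epsilon^2$.

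The hypothesis remains true with $\epsilon^2$ in place of $\delta$, so (19) gives $R\ge10^{-6}\epsilon^{-2}$.

For $j=0,1$, start $G_{p_j}$ from $P_{p_j}$ and run it for $R$ periods with one alteration. Whenever the prescribed behavior is not an $\epsilon$-equilibrium, both players toss fair coins instead. Let $\tilde P_j$ be the distribution of the resulting string.

The altered and original processes can be coupled to agree until the first such period. By stationarity, one occurs with probability at most $R\delta$. Hence

$$\tilde P_j(E_j)\ge1-(R+1)\delta.$$

In both altered processes, $x$ and $y$ are within $13\epsilon$ of $1/2$ after every history. For any two initial states, each period therefore contributes at most $6000\epsilon^2$ to the relative entropy between them. By the chain rule and joint convexity, $\mathrm{KL}(\tilde P_0\|\tilde P_1)\le6000\epsilon^2R$. Applying (18) to $E_0$, which is disjoint from $E_1$, gives

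$$2(R+1)\delta\ge\tfrac12e^{-6000\epsilon^2R}.$$

Since $R+1\le\epsilon^{-2}e^{\epsilon^2R}$, it follows that

$$R\ge\frac{\ln(\epsilon^2/(4\delta))}{6001\,\epsilon^2}.$$

Combined with $R\ge10^{-6}\epsilon^{-2}$, this proves the theorem. $\square$

Let $R^*(\epsilon,\delta)$ be the least recall with which radically uncoupled rules can satisfy part 1 of Theorem 1 throughout $\mathcal G(n,m)$. This class contains the two-by-two games, so Theorems 1 and 2 give (1), and with it the following.

**Corollary 2** *Fix $n,m\ge2$ and let $\epsilon\to0$. Then*

$$R^*(\epsilon,\epsilon)=\Theta\big(\epsilon^{-1}\ln(1/\epsilon)\big).$$

*More generally, $R^*(\epsilon,\epsilon^a)=\Theta(\epsilon^{-\min\{a,2\}}\ln(1/\epsilon))$ for each fixed $a\ge1$ other than $2$. Uniformly over $\delta\le\epsilon^3$,*

$$R^*(\epsilon,\delta)=\Theta\big(\epsilon^{-2}\ln(1/\delta)\big).$$

*The same orders hold for uncoupled rules.*

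Thus, in the worst case over games, observing the other players does not reduce the order of the recall needed in these ranges. For small $\epsilon$ and sufficiently long recall $R$, the smallest frequency of disequilibrium that can be guaranteed is $\exp(-\Theta(\epsilon^2R))$. This is a quantitative form of Hart and Mas-Colell's impossibility theorem, together with a matching construction.

Two matters remain open. When $\delta=\epsilon^{2+o(1)}$, our bounds may differ by a factor as large as order $\ln(1/\epsilon)$. We have also not determined the best dependence of the constant on $n$ and $m$.
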